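# Minimal Lifting Beyond Selection Operators: Redundancy Thresholds for Frugal Resolvent Splitting with Linear Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finding a zero of $\sum_{i=1}^n L_i^\top A_iL_i$, where the $A_i$ are maximal monotone and the matrices $L_i$ have $p$ columns and $N$ rows in total. For selection operators that use every variable at least twice, Barkley and Bassett give convergent frugal splittings with lifting $N-p$, and they leave general compositions open. We determine how far their result extends among linear stationary frugal splittings that converge in every finite dimension, allowing any evaluation order and any resolvent metrics. The answer depends on a redundancy parameter $\rho$, which generalizes the least number of operators sharing a variable. For every $n\ge4$ we construct zero-one matrices with $\rho=n/2$ for which every such splitting needs lifting at least $N-p+p/(2\rho^24^\rho)$. Conversely, lifting $N-p$ is attainable in every order when $n\ge4$ and $\rho>n/2$, and lifting at most $N-p+6p(8/9)^{\rho/2}$ is always attainable in three parallel rounds. With Kathuria's higher-rank Kadison–Singer theorem, we show that the redundancy needed to guarantee lifting $N-p$ for matrices of rank at most $d$ is $\Theta(\log d)$, independently of $n$ and $p$.

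## 1 Introduction

This work studies the memory needed by resolvent splitting algorithms when every operator is composed with a linear map. We consider the problem

$$
\text{find } y\in\mathcal H^p \quad\text{such that}\quad 0\in\sum_{i=1}^n L_i^\top A_i(L_iy), \tag{1}
$$

where $\mathcal H$ is a finite-dimensional real Hilbert space, each $A_i$ is maximal monotone on $\mathcal H^{p_i}$, and each $L_i\in\mathbb R^{p_i\times p}$ is nonzero. We let $N=\sum_i p_i$ and stack the $L_i$ into a matrix $L\in\mathbb R^{N\times p}$, called the *coupling*. We assume throughout that $L$ has full column rank.

The CABRA algorithms of Barkley and Bassett [1] treat the case in which each $L_i$ selects a subset of the variables. If variable $k$ is selected $n_k\ge2$ times, they solve (1) with one evaluation of each resolvent per iteration while storing $\sum_k(n_k-1)=N-p$ elements of $\mathcal H$. Those authors identify the extension to arbitrary linear compositions as an open question.

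For a general coupling, the role of $\min_k n_k$ is played by the *redundancy*

$$
\rho(L)=\min_{\{0\}\ne U\subseteq\mathbb R^p}\frac{\sum_{i=1}^n\dim L_iU}{\dim U}, \tag{2}
$$

where $U$ ranges over subspaces. Section 3 defines the class of algorithms we allow. They are linear and stationary, may use any evaluation order and any positive definite resolvent metrics, and must converge on every solvable instance for every $\mathcal H$. Their lifting is always at least $N-p$. We write the least possible lifting as $N-p+e(L)$ and call $e(L)$ the *excess*. In these terms, [1] shows that $e(L)=0$ for selection operators with $\rho\ge2$.

We show that no constant redundancy suffices in general, and we find how much does.

| Class of couplings | Largest redundancy at which $e(L)>0$ can occur |
|---|---|
| $n\ge4$ operators | exactly $n/2$ |
| at most $p$ variables | $\Theta(\log p)$ |
| $\operatorname{rank}L_i\le d$ for all $i$ | $\Theta(\log d)$ |

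We also show that the worst-case ratio $e(L)/p$ decays as $e^{-\Theta(\rho)}$, and we give an exact geometric test for lifting $N-p$ in a prescribed order, for connected couplings with $\rho>1$.

For even $n\ge6$, our examples admit fixed-point encodings with lifting $N-p$ in every order. Their additional memory is therefore forced by convergence.

The lower bound concerns general maximal monotone operators, and we do not claim it for algorithms restricted to subdifferentials. The upper bounds use matrix inverses built from $L$ and resolvents in non-scalar metrics when $p_i>1$, so the resulting algorithms need not be decentralized. The upper bound in the last row of the table relies on the preprint [14].

### Notation

Matrices act on powers of $\mathcal H$ through their Kronecker product with the identity. Vectors in $\mathbb R^N$ or $\mathcal H^N$ are divided into $n$ blocks of sizes $p_i$, and $\mathbf A x=A_1x_1\times\dots\times A_nx_n$. We set $V=\operatorname{ran}L$ and $V^\perp=\operatorname{null}L^\top$, and use the same symbols for the corresponding subspaces of $\mathcal H^N$.

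We write $\operatorname{sym}M=(M+M^\top)/2$, $\operatorname{tri}(Z)$ for the strict block lower triangle of $Z$, and $\|x\|_D^2=\langle x,Dx\rangle$. For $\tau\in\mathbb R^n$, the matrix $\hat\tau$ multiplies block $i$ by $\tau_i$. A coupling is *connected* if $\hat\tau V\subseteq V$ holds only for constant $\tau$. This excludes problems that separate into independent problems on disjoint sets of operators. Logarithms without a subscript are natural.

## 2 Background

In [2], Ryu introduces frugal resolvent splittings and shows that three operators need lifting two. Malitsky and Tam [3] prove that the minimal lifting for a sum of $n$ operators is $n-1$, and [7] extends this analysis to forward steps. Families attaining the bound are parametrized by matrices or graphs in [4, 5, 6], and [8] characterizes all the averaged ones. The lifting lower bounds in these works follow from the fixed-point encoding property alone.

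For linear compositions, the methods of [9, 10, 11] attain lifting $N-p$, in our counting, when at least two of the $L_i$ are the identity. They need only products with $L_i$ and $L_i^\top$. CABRA [1] removes the need for identity terms but requires selection operators. We make neither assumption.

Our upper bounds draw on two other areas. Dimension inequalities such as (2) govern the Brascamp–Lieb inequalities, and our scaling lemma is a variant of the normal form in [12]. We combine it with results on partitioning sums of positive semidefinite matrices: the Kadison–Singer theorem of Marcus, Spielman, and Srivastava [13], its higher-rank version by Kathuria [14], and Tropp's matrix Chernoff method [15]. Oswald and Zhou [16] earlier used Kadison–Singer paving to order Gauss–Seidel sweeps.

Our lower bound uses the frequency-by-frequency separation argument of robust control (see, for example, [17]). Its divergent instances generalize the rotations used in [2]. The area form in Section 3 is closely related to the quadratic form that defines the Maslov index in [18].

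## 3 Frugal Splittings with Linear Compositions

We now define the algorithms and describe the matrices that give minimal lifting. The supporting lemmas are proved in the appendix.

A *frugal splitting with lifting $\ell$* first chooses an order for the operators. After relabeling them in that order, it iterates on $z^\nu\in\mathcal H^\ell$ by

$$
x_i^\nu=(D_i+A_i)^{-1}\Big((Cz^\nu)_i-\sum_{j<i}M_{ij}x_j^\nu\Big)\quad(i=1,\dots,n),\qquad z^{\nu+1}=Pz^\nu+Qx^\nu, \tag{3}
$$

and reports a fixed linear function $y^\nu$ of $(z^\nu,x^\nu)$. Each metric $D_i$ is symmetric positive definite. All coefficient matrices are real and may depend arbitrarily on $L$, but not on $\mathcal H$, $\mathbf A$, or $\nu$. Let $M$ be the block lower triangular matrix with blocks $M_{ij}$ and $M_{ii}=D_i$. Then $x^\nu$ is the unique solution of $Cz^\nu-Mx^\nu\in\mathbf Ax^\nu$, and it depends continuously on $z^\nu$.

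The splitting is *convergent* if, for every $\mathcal H$, every solvable instance of (1), and every $z^0$, the sequence $(z^\nu)$ converges and $(y^\nu)$ tends to a solution. It *runs in three rounds* if the indices form three consecutive groups with $M_{ij}=0$ for distinct $i,j$ in the same group. Lemma 1 shows that every convergent splitting has $\ell\ge N-p$.

We will use the following property of the redundancy:

$$
L_i=L_i'\oplus L_i''\ \text{ for all } i\quad\Longrightarrow\quad\rho(L)=\min\{\rho(L'),\rho(L'')\}. \tag{4}
$$

To see this, let $U'$ be the intersection of $U$ with the first factor and $U''$ its projection onto the second. Then $\dim U=\dim U'+\dim U''$ and $\dim L_iU\ge\dim L_i'U'+\dim L_i''U''$. This gives one inequality, and subspaces of a single factor give the other. In particular, $\rho=\min_k n_k$ for selection operators.

### Matrices

We call a block lower triangular matrix $M$ with symmetric positive definite diagonal blocks *valid* if

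$$
\operatorname{sym}M\succeq0,\qquad \operatorname{null}(\operatorname{sym}M)=V,\qquad L^\top ML=0. \tag{5}
$$

Given a valid $M$, set $Z=\operatorname{sym}M$. For $\gamma\in(0,2)$ and $v^0\in V^\perp$, the iteration

$$
v^\nu-Mx^\nu\in\mathbf Ax^\nu,\qquad v^{\nu+1}=v^\nu-\gamma Zx^\nu,\qquad y^\nu=L^\dagger x^\nu \tag{6}
$$

is the expanded form of [1] with general matrices. Its state stays in $V^\perp$, so it has lifting $N-p$, and Lemma 3 shows that it is convergent.

The last condition in (5) is the difficult one. The first two imply only that $L^\top ML$ is skew-symmetric. The variable-by-variable designs of [1] also make this matrix diagonal, and hence zero. For general couplings it may be impossible to make it vanish.

Each $a\in V^\perp$ defines a closed polygon in $\mathbb R^p$ with successive edges $\xi_i=L_i^\top a_i$. For a skew-symmetric $\Omega\in\mathbb R^{p\times p}$, define its signed area by

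$$
\mathcal A_\Omega(a)=\sum_{i>j}\xi_i^\top\Omega\,\xi_j .
$$

We call $\Omega$ an *obstruction* for the given order if $\mathcal A_\Omega$ is nonnegative on $V^\perp$ and not identically zero there.

**Theorem 1.** *Let $\rho(L)>1$ and fix an evaluation order. If there is no obstruction, then a convergent frugal splitting with lifting $N-p$ exists in that order. If $L$ is connected, the converse also holds.*

*Proof.* By Lemma 4, a valid matrix exists exactly when there is no obstruction. Lemma 3 turns a valid matrix into a convergent splitting. For connected $L$, Lemma 2 with $e=0$ shows that the matrix $M$ of any convergent splitting with lifting $N-p$ is valid. ∎

> **Example: the order matters.** Let $y=(s,t)$, and let four operators receive $s$, $s+t$, $s+t$, and $t$. A polygon closes when $a_1=a_4=-(a_2+a_3)$. Up to scale, the only skew-symmetric form is the determinant. In the order $1,2,3,4$ the area is $(a_2+a_3)^2$, so no convergent splitting has lifting $N-p=2$. In the order $1,2,4,3$ the area is $a_2^2-a_3^2$, so one exists.

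## 4 A Lower Bound for Every Order and Metric

We now place a version of the example in every possible order. Let $n\ge4$, and let $\mathcal P$ be the set of maps $\pi\colon\{1,\dots,n\}\to\{1,2,3\}$ that take the values $1$, $2$, $3$ exactly

$$
\lfloor n/2\rfloor-1,\qquad 2,\qquad \lceil n/2\rceil-1
$$

times, respectively. Its size $T$ satisfies $T\le\binom n2 2^{n-2}\le n^22^{n-3}$. Fix $m\ge1$, introduce variables $s_\pi,t_\pi\in\mathbb R^m$ for each $\pi\in\mathcal P$, and define

$$
(L_iy)_\pi=\begin{cases}s_\pi&\pi(i)=1,\\ s_\pi+t_\pi&\pi(i)=2,\\ t_\pi&\pi(i)=3.\end{cases} \tag{7}
$$

Thus $p=2Tm$ and $p_i=\operatorname{rank}L_i=Tm$. Every row of $L$ either selects a variable or adds two variables.

**Theorem 2.** *For every $n\ge4$ and $m\ge1$, the coupling (7) has redundancy $\rho=n/2$ and*

$$
e(L)\ \ge\ \frac m2\ =\ \frac p{4T}\ \ge\ \frac{p}{2\rho^24^\rho}.
$$

*Proof.* The coupling is a direct sum of couplings on $\mathbb R^2$. In each of them a line is annihilated by at most one of the forms $s$, $s+t$, $t$, and so by at most $n/2$ operators. The whole plane gives the ratio $n/2$ in (2). Hence $\rho=n/2$ by (4).

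The coupling is connected. Any two indices $i,j$ form the set $\pi^{-1}(2)$ for some $\pi$. Every $x\in V$ then has $x_{i,\pi}=x_{j,\pi}$, and this common value can be nonzero. So $\hat\tau V\subseteq V$ forces $\tau_i=\tau_j$.

Now take a convergent splitting with lifting $N-p+e$. By Lemma 2 there is a matrix $R$ of rank at most $e$ such that $M'=M+R$ satisfies the three conditions in (5). Let $\pi\in\mathcal P$ be the map that is nondecreasing along the evaluation order. For $g=1,2,3$, let $E_g\in\mathbb R^{N\times m}$ copy its argument into component $\pi$ of every block $i$ with $\pi(i)=g$, with zeros elsewhere.

Triangularity gives $E_g^\top ME_h=0$ for $g<h$. The columns of $E_1+E_2$ and of $E_2+E_3$ lie in $V$, so $(E_1+E_2)^\top M'(E_2+E_3)=0$. Combining these facts,

$$
E_2^\top M'E_2=-E_1^\top R\,(E_2+E_3)-E_2^\top RE_3 .
$$

The right side has rank at most $2e$. By (7), $E_2u\notin V$ for $u\ne0$. The left side therefore has a positive definite symmetric part, and so has rank $m$. Hence $e\ge m/2$. Finally, $4T\le n^22^{n-1}=2\rho^24^\rho$. ∎

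For even $n\ge6$, no argument based only on fixed points can prove Theorem 2. In this case each $\pi$ takes each value fewer than $n/2$ times, so any $n/2$ of the blocks $L_iy$ determine $y$. In any order, $L$ thus has left inverses $K$ and $K'$ that read only the first and the second half of the blocks, respectively. The matrix $M=I-K'^\top L^\top LK$ is block lower triangular with identity diagonal blocks, and $L^\top ML=0$. Use this $M$ in (6), and replace $Z$ by the orthogonal projector onto $V^\perp$. The fixed points are then exactly the vectors $a+MLy$ with $a\in\mathbf A(Ly)\cap V^\perp$. This is a fixed-point encoding of (1) with lifting $N-p$.

## 5 Matching Constructions

### 5.1 Minimal lifting in every order

We first show that the redundancy in Theorem 2 cannot be increased for the same number of operators.

**Theorem 3.** *If $n\ge4$ and $\rho(L)>n/2$, then a convergent frugal splitting with lifting $N-p$ exists in every evaluation order.*

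*Proof.* Suppose $\Omega$ is an obstruction for some order, and let $U=\operatorname{ran}\Omega\ne\{0\}$. By Theorem 1 it suffices to reach a contradiction.

We first reduce to the case in which

$$
U+\operatorname{null}L_i=\mathbb R^p\quad\text{for all } i. \tag{8}
$$

Let $Y=\bigcap_i(U+\operatorname{null}L_i)\supseteq U$, so that $Y^\perp=\sum_i(\operatorname{null}\Omega\cap\operatorname{ran}L_i^\top)$. Suppose edges $\xi_i\in\operatorname{ran}L_i^\top$ have their sum in $Y^\perp$. We can close the polygon by subtracting from each $\xi_i$ a vector in $\operatorname{null}\Omega\cap\operatorname{ran}L_i^\top$, which leaves $\sum_{i>j}\xi_i^\top\Omega\xi_j$ unchanged. Hence all areas remain nonnegative when the $L_i$ and $\Omega$ are restricted to $Y$. The restriction satisfies (8), and its redundancy is no smaller. Some restricted $L_i$ may vanish, which does not affect what follows. We keep the same notation for the restriction and write $\mathcal N_i=\operatorname{null}L_i$.

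Let $\xi\in(\mathcal N_1+\mathcal N_2)^\perp=\operatorname{ran}L_1^\top\cap\operatorname{ran}L_2^\top$, and put $u=\Omega\xi$. In any closed polygon we may replace $\xi_1,\xi_2$ by $\xi_1+t\xi,\ \xi_2-t\xi$. This changes the area by $t(\xi_1+\xi_2)^\top u$. Since the area stays nonnegative for all real $t$,

$$
a_1^\top L_1u+a_2^\top L_2u=0\qquad\text{for all } a\in V^\perp .
$$

Thus $(L_1u,L_2u,0,\dots,0)=Ly'$ for some $y'$. As $\rho>2$, we must have $y'=0$, so $u\in\mathcal N_1\cap\mathcal N_2$.

Therefore $\Omega$ maps $(\mathcal N_1+\mathcal N_2)^\perp$ into $\mathcal N_1\cap\mathcal N_2$. It does so injectively, because its null space there is $(U+\mathcal N_1+\mathcal N_2)^\perp=\{0\}$ by (8). It follows that

$$
\dim\mathcal N_1+\dim\mathcal N_2=\dim(\mathcal N_1+\mathcal N_2)+\dim(\mathcal N_1\cap\mathcal N_2)\ge p,
$$

that is, $\operatorname{rank}L_1+\operatorname{rank}L_2\le p$.

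Moving the first edge of a closed polygon to the end changes its area by $2\xi_1^\top\Omega\sum_{j>1}\xi_j=0$. The same rank inequality therefore holds for all $n$ cyclically adjacent pairs. Summing gives $\sum_i\operatorname{rank}L_i\le np/2$, which contradicts $\rho>n/2$. ∎

### 5.2 Three parallel rounds

When we may choose the order, much less redundancy can suffice. Take metrics $D_i\succ0$ and a partition of the operators into groups $G_1,G_2,G_3$, evaluated in that order. Define

$$
H_g=\sum_{i\in G_g}L_i^\top D_iL_i,\qquad H=H_1+H_2+H_3,
$$

and let $e_g$ be the number of nonpositive eigenvalues of $H-2H_g$.

Suppose first that $e_1=e_2=e_3=0$. For $\{g,h,k\}=\{1,2,3\}$, set $\Lambda_{gh}=\tfrac12H-H_k\succ0$, so that $H_g=\Lambda_{gh}+\Lambda_{gk}\succ0$. With $D=\operatorname{diag}(D_1,\dots,D_n)$, let

$$
K_gx=H_g^{-1}\sum_{i\in G_g}L_i^\top D_ix_i,\qquad M=D-2\sum_{g>h}K_g^\top\Lambda_{gh}K_h. \tag{9}
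$$

Here $K_gx$ is the least-squares estimate of $y$ from group $g$. Since $K_gL=I$ and $\sum_{g>h}\Lambda_{gh}=H/2$, we have $L^\top ML=0$. The Pythagorean identity for least squares gives

$$
x^\top Mx=\sum_g\sum_{i\in G_g}\|x_i-L_iK_gx\|_{D_i}^2+\sum_{g>h}\|K_gx-K_hx\|_{\Lambda_{gh}}^2 ,
$$

which is nonnegative and vanishes exactly on $V$. So $M$ is valid, and (6) runs in three rounds.

In general we pad the problem with zero operators, much as [1] pads functions with unused variables. For each $k$ with $e_k>0$, choose $F_k\in\mathbb R^{e_k\times p}$ with $H-2H_k+2F_k^\top F_k\succ0$. Add to each of the two groups other than $G_k$ a term with matrix $F_k$, operator $0$, and metric $I$. This preserves the solutions, increases $N$ by $2\sum_ke_k$, and replaces each $H-2H_k$ by $H-2H_k+2F_k^\top F_k$. Construction (9) now applies. The added resolvents are identity maps, so substituting them out leaves a three-round splitting of the form (3) for the original coupling. Its lifting is

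$$
N-p+2(e_1+e_2+e_3). \tag{10}
$$

It remains to choose the metrics and the partition. We use three known results. In (B) and (C), the matrices $\Theta_i\succeq0$ satisfy $\sum_i\Theta_i=I$ and $\|\Theta_i\|\le\varepsilon$.

- **(A)** [15, Lemma 3.4] Independent random symmetric matrices $X_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{X_i})$.
- **(B)** [13, Corollary 1.5] If each $\Theta_i$ has rank one, there is a partition into three parts whose sums each have norm at most $(1/\sqrt3+\sqrt\varepsilon)^2$.
- **(C)** [14, Theorem 1.1] If each $\Theta_i$ has rank at most $d$, there are signs $\chi_i\in\{\pm1\}$ with $\|\sum_i\chi_i\Theta_i\|\le10^4\sqrt{\varepsilon\log(2d)}$.

**Theorem 4.** *Every coupling with redundancy $\rho$ has a convergent frugal splitting that runs in three rounds and has lifting at most*

$$
N-p+6p\,(8/9)^{\rho/2}.
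$$

*The lifting can be taken to be $N-p$ under any one of the following conditions:*

1. *$\rho\ge17\log(3p)$;*
2. *every $L_i$ has rank one and $\rho\ge60$;*
3. *every $L_i$ has rank at most $d$ and $\rho\ge10^{11}\log(2d)$.*

*Proof.* Let $0<r<\rho$ and take the metrics given by Lemma 5. The matrices $\Theta_i=H^{-1/2}L_i^\top D_iL_iH^{-1/2}$ sum to $I$, have norm at most $1/r$, and have the same ranks as the $L_i$. Write $\Theta_G=\sum_{i\in G}\Theta_i$. By Sylvester's law of inertia, $e_g$ is the number of eigenvalues of $\Theta_{G_g}$ that are at least $1/2$.

Assign the operators to the three groups independently and uniformly. The function $\varphi(t)=\log(\frac23+\frac13 2^t)$ is convex with $\varphi(0)=0$, so $\varphi(t)\le t\log\frac43$ on $[0,1]$. By (A) and the monotonicity of the trace exponential,

$$
2^{r/2}\,\mathbb Ee_g\le\mathbb E\operatorname{tr}\exp\big((r\log2)\,\Theta_{G_g}\big)\le\operatorname{tr}\exp\Big(\sum_i\varphi(r\Theta_i)\Big)\le p\,(4/3)^r .
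$$

Some partition therefore has $e_1+e_2+e_3\le3p(8/9)^{r/2}$. The left side is an integer, so for $r$ close enough to $\rho$ it is at most $3p(8/9)^{\rho/2}$. With (10), this proves the general bound. It also proves case 1, since $\frac{17}2\log\frac98>1$.

In case 2, take $r=59.5$. Then $(1/\sqrt3+1/\sqrt r)^2<1/2$, and (B) gives a partition with every $e_g=0$.

In case 3, take $r=5\cdot10^{10}\log(2d)$. If a set $G$ has $\Theta_G\succeq I/5$, apply (C) to the matrices $\Theta_G^{-1/2}\Theta_i\Theta_G^{-1/2}$ for $i\in G$, with $\varepsilon=5/r$. The discrepancy is at most $1/10$. Hence $G$ splits into two parts whose sums lie between $0.45\,\Theta_G$ and $0.55\,\Theta_G$. Since $0.45^2>1/5$, we can split to depth three, starting from the set of all operators. This gives eight parts, each with sum at most $0.55^3I$. Merge them into groups of three, three, and two parts. As $3\cdot0.55^3<1/2$, every $e_g$ is zero. ∎

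### 5.3 Forward steps

As in [1], the three-round splittings accept cocoercive terms at no cost in lifting. Add a $\beta$-cocoercive operator $B$ on $\mathcal H^p$ to the sum in (1). It may itself be a sum of linearly composed cocoercive terms. With the matrices (9), after padding if necessary, replace the inclusion in (6) by

$$
v^\nu-Mx^\nu-\alpha K_3^\top B(K_1x^\nu)\in\alpha\mathbf Ax^\nu .
$$

This step is explicit, because $K_1$ reads only the first round and $K_3^\top$ writes only to the third. Since $K_1L=K_3L=I$, fixed points correspond to solutions as in Lemma 3. For the same reason, $(K_3-K_1)^\top(K_3-K_1)\preceq\beta lZ$ for some $l>0$.

Let $\Delta x$ and $\Delta b$ be the differences of $x^\nu$ and $B(K_1x^\nu)$ from their values at a fixed point. Completing the square as in [1] gives

$$
\langle K_3\Delta x,\Delta b\rangle\ge\beta\|\Delta b\|^2+\langle(K_3-K_1)\Delta x,\Delta b\rangle\ge-\tfrac l4\langle x^\nu,Zx^\nu\rangle .
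$$

Inequality (12) in the proof of Lemma 3 then holds with $2-\gamma$ replaced by $2-\alpha l/2-\gamma$. That proof therefore gives convergence for $0<\alpha<4/l$ and $0<\gamma<2-\alpha l/2$.

### 5.4 Thresholds

**Corollary 5.** *For every real $r\ge2$,*

$$
\frac{4^{-r}}{(2r+1)^2}\ \le\ \sup_{\rho(L)\ge r}\frac{e(L)}p\ \le\ 6\,(8/9)^{r/2}.
$$

*Moreover, the supremum of $\rho(L)$ over couplings with $e(L)>0$ is*

1. *equal to $n/2$ among couplings with $n\ge4$ operators;*
2. *between $(\frac12-o(1))\log_2p$ and $17\log(3p)$ among couplings with at most $p$ variables, as $p\to\infty$;*
3. *between $(\frac12-o(1))\log_2d$ and $10^{11}\log(2d)$ among couplings with all ranks at most $d$, as $d\to\infty$.*

*Proof.* The upper bounds are Theorems 3 and 4. The displayed lower bound is Theorem 2 with $n=\lceil2r\rceil$, and the lower bound in item 1 is Theorem 2 itself. For items 2 and 3, take $m=1$ and the largest $n$ for which $n^22^{n-2}$ is at most $p$ or $d$, respectively. ∎

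## 6 Conclusion

The lifting $N-p$ that CABRA attains for selection operators does not extend to all linear compositions. Among the splittings (3), it can fail in every order and every metric, even when each row of the coupling adds at most two variables. Redundancy restores it. The exact threshold for $n\ge4$ operators is $n/2$, the threshold for matrices of rank at most $d$ has order $\log d$, and the worst-case excess per variable decays exponentially in the redundancy.

Several questions remain open. The base of that exponential lies between $1/4$ and $\sqrt{8/9}$, and we have not optimized the constants in Theorem 4. We also do not know whether the lower bound persists for subdifferentials, or whether the upper bounds can be attained using only products with $L_i$ and $L_i^\top$.

## Appendix

### Consequences of convergence

We begin with the fixed points, using affine test operators as in [3, 8].

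**Lemma 1.** *Every convergent splitting satisfies*

$$
\{(x,\,Cz-Mx):\ z\in\mathbb R^\ell,\ x\in\mathbb R^N,\ z=Pz+Qx\}=V\times V^\perp .
$$

*In particular, $C\operatorname{null}(I-P)=V^\perp$ and $\ell\ge N-p$.*

*Proof.* Take $\mathcal H=\mathbb R$. Let $z=Pz+Qx$ and $a=Cz-Mx$, and let $y$ be the point reported at $(z,x)$. For symmetric $S_i\succ0$, the instance $A_i(\xi)=a_i+S_i(\xi-x_i)$ is solvable and has $z$ as a fixed point with outputs $x$. So $y$ solves it:

$$
L^\top a+\sum_iL_i^\top S_i(L_iy-x_i)=0 .
$$

This identity is affine in $(S_i)$ and holds on an open set, so it holds for all symmetric $S_i$. Hence $L^\top a=0$. Since $L_i\ne0$, we also get $x_i=L_iy$ for each $i$.

Conversely, let $(x,a)\in V\times V^\perp$ and run the splitting on $A_i(\xi)=a_i+\xi-x_i$. Its limit is a fixed point, whose pair $(x',a')$ lies in $V\times V^\perp$ and satisfies $a'-a=x'-x$. Both differences lie in $V\cap V^\perp$, so $(x',a')=(x,a)$. The last assertion is the case $x=0$. ∎

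The next lemma shows that each additional stored vector permits at most a rank-one departure from triangularity in (5).

**Lemma 2.** *Let $L$ be connected, and let (3) be a convergent splitting with lifting $N-p+e$. Then there is a matrix $R$ of rank at most $e$ such that $M'=M+R$ satisfies $L^\top M'L=0$, $\operatorname{sym}M'\succeq0$, and $\operatorname{null}(\operatorname{sym}M')=V$.*

*Proof.* **Step 1: the correction.** If every $A_i$ is the normal cone of $\{0\}$, then (1) is solvable and $z^{\nu+1}=Pz^\nu$. So $P^\nu$ converges to a projector $\Pi$ onto $\operatorname{null}(I-P)$ that commutes with $P$, and $P_0=P-\Pi$ has spectral radius less than one. By Lemma 1, $\operatorname{rank}(I-\Pi)\le e$. For complex $\lambda$ with $|\lambda|\ge1$, define

$$
W=-C\Pi Q,\qquad R(\lambda)=-C(\lambda I-P_0)^{-1}(I-\Pi)Q,\qquad R=R(1).
$$

Then $\operatorname{rank}R\le e$.

For $x\in\mathbb R^N$, let $z_x=(I-P_0)^{-1}(I-\Pi)Qx$ and $z^\nu=z_x+\nu\Pi Qx$. Direct substitution gives

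$$
z^{\nu+1}=Pz^\nu+Qx,\qquad Cz^\nu-Mx=-M'x-\nu Wx .
$$

If $x\in V$, Lemma 1 gives $Qx\in\operatorname{ran}(I-P)$, so $\Pi Qx=0$. Then $Wx=0$ and $z_x=Pz_x+Qx$, and Lemma 1 gives $M'x\in V^\perp$. This proves $L^\top M'L=0$.

If $Wx=0$, then $(z^\nu)$ is a trajectory of the splitting on the solvable instance $\mathbf A(\xi)=-M'x+\xi-x$. It converges, so $\Pi Qx=0$, and Lemma 1 gives $x\in V$. Hence $\operatorname{null}W=V$. Also $\operatorname{ran}W\subseteq C\operatorname{null}(I-P)=V^\perp$, with equality by dimension, so $\operatorname{null}W^\top=V$.

**Step 2: multipliers.** Fix $c\ge-1/2$ and $\omega>0$. Put $\sigma=c+\mathrm i\omega$ and $\lambda=1+1/\sigma$, so that $|\lambda|\ge1$ and $\lambda\ne1$. Let

$$
\Phi=M-C(\lambda I-P)^{-1}Q=M+R(\lambda)+\sigma W .
$$

For $X\in\mathbb C^{N\times q}$, define $w(X)\in\mathbb R^n$ by $w_i(X)=\operatorname{Re}\operatorname{tr}\big(X_i^*(\Phi X)_i\big)$.

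We claim that the entries of $w(X)$ cannot all be negative. Suppose they are. Regard $\mathcal H=\mathbb C^q$ as a real Hilbert space and $X\neq0$ as an element of $\mathcal H^N$. Each set $\{(\zeta X_i,-\zeta(\Phi X)_i):\zeta\in\mathbb C\}$ is monotone, so it extends to the graph of a maximal monotone $A_i$. This instance has the solution $0$, and

$$
z^\nu=\lambda^\nu(\lambda I-P)^{-1}QX,\qquad x^\nu=\lambda^\nu X
$$

is a trajectory of (3). The sequence $(x^\nu)$ does not converge, which is a contradiction.

As $q$ and $X$ vary, the vectors $w(X)$ form a convex cone, since concatenating columns adds them. Separating this cone from the open negative orthant yields $\tau\ge0$ with $\sum_i\tau_i=1$ and

$$
\operatorname{Re}\,x^*\hat\tau\big(M+R(\lambda)+(c+\mathrm i\omega)W\big)x\ge0\qquad\text{for all } x\in\mathbb C^N. \tag{11}
$$

**Step 3: the limit.** Keep $c$ fixed and let $\omega\to\infty$ along a sequence on which $\tau\to\tau^0$. Then $R(\lambda)\to R$. Dividing (11) by $\omega$ gives $\operatorname{Im}(x^*\hat\tau^0Wx)\le0$ for all $x$. Replacing $x$ by $\bar x$ reverses the sign, so this imaginary part vanishes and $\hat\tau^0W$ is symmetric.

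It follows that $W^\top\hat\tau^0L=\hat\tau^0WL=0$, and so $\hat\tau^0V\subseteq\operatorname{null}W^\top=V$. Connectedness gives $\tau^0=(1/n,\dots,1/n)$. In particular, $W$ is symmetric.

For real $x$, the term $\mathrm i\omega W$ does not contribute to (11). Passing to the limit therefore gives $\operatorname{sym}M'+cW\succeq0$. This holds for every $c\ge-1/2$, so $W\succeq0$ and $\operatorname{sym}M'\succeq W/2$. Thus $\operatorname{sym}M'$ is positive semidefinite with null space contained in $V$. Its quadratic form vanishes on $V$ by Step 1, so its null space equals $V$. ∎

### Valid matrices

The following is the usual Fejér argument for such iterations [1, 4, 5].

**Lemma 3.** *If $M$ is valid and $\gamma\in(0,2)$, then (6) is a convergent splitting with lifting $N-p$.*

*Proof.* Writing $v=Cz$, where the columns of $C$ form a basis of $V^\perp$, puts (6) in the form (3). If $y^*$ solves (1), choose $a^*\in\mathbf A(Ly^*)\cap V^\perp$. Then $a^*+MLy^*$ lies in $V^\perp$ and is a fixed point. Conversely, at a fixed point $v^*$ we have $x^*\in V$ and $v^*-Mx^*\in\mathbf Ax^*\cap V^\perp$, so $L^\dagger x^*$ solves (1).

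For any fixed point, monotonicity gives

$$
\langle x^\nu-x^*,v^\nu-v^*\rangle\ge\langle x^\nu-x^*,M(x^\nu-x^*)\rangle=\langle x^\nu,Zx^\nu\rangle .
$$

The matrix $Z^\dagger$ defines a norm on $V^\perp$, and expanding the update yields

$$
\|v^{\nu+1}-v^*\|_{Z^\dagger}^2\le\|v^\nu-v^*\|_{Z^\dagger}^2-\gamma(2-\gamma)\langle x^\nu,Zx^\nu\rangle. \tag{12}
$$

So $(v^\nu)$ is bounded and $Zx^\nu\to0$. By continuity, every cluster point of $(v^\nu)$ is a fixed point. Applying (12) to one such point shows that the whole sequence converges to it. ∎

**Lemma 4.** *If $\rho(L)>1$, a valid matrix exists for a given order if and only if there is no obstruction for that order.*

*Proof.* Let $\mathcal Z$ be the space of symmetric matrices $Z$ with $ZL=0$, and let $\mathcal Z_{++}\subset\mathcal Z$ be the open cone of those that are positive definite on $V^\perp$. Since $\rho>1$, no nonzero vector of $V$ is supported on a single block. Every $Z\in\mathcal Z_{++}$ therefore has positive definite diagonal blocks.

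The only block lower triangular matrix with symmetric diagonal blocks and symmetric part $Z$ is $M=Z+\operatorname{tri}(Z)-\operatorname{tri}(Z)^\top$. For $Z\in\mathcal Z$, it satisfies $L^\top ML=0$ exactly when

$$
\phi_\Omega(Z):=\operatorname{tr}\big(\Omega^\top L^\top\operatorname{tri}(Z)L\big)=0\qquad\text{for all skew-symmetric }\Omega .
$$

So a valid matrix exists exactly when the common null space of the functionals $\phi_\Omega$ meets $\mathcal Z_{++}$. These functionals form a linear space. By separation, the two sets are disjoint exactly when some $\phi_\Omega$ is nonzero on $\mathcal Z$ and nonnegative on the closure of $\mathcal Z_{++}$.

That closure is generated by the matrices $aa^\top$ with $a\in V^\perp$, which also span $\mathcal Z$. Since $\phi_\Omega(aa^\top)=\mathcal A_\Omega(a)$, such an $\Omega$ is precisely an obstruction. ∎

### Choice of metrics

We conclude with the one-sided form of Brascamp–Lieb scaling used in Theorem 4.

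**Lemma 5.** *If $0<r<\rho(L)$, there are symmetric matrices $D_i\succ0$ such that $r\,L_i^\top D_iL_i\preceq\sum_jL_j^\top D_jL_j$ for every $i$.*

*Proof.* Only the restriction of the form $D_i$ to $\operatorname{ran}L_i$ matters, so we may assume that each $L_i$ has full row rank. On the closed set of symmetric matrices $\Gamma\succeq I$, define

$$
f(\Gamma)=\sum_i\log\det(L_i\Gamma L_i^\top)-r\log\det\Gamma .
$$

We first show that the sublevel sets of $f$ are bounded. Take any sequence with $\|\Gamma\|\to\infty$. Write $\Gamma=\sum_kg_ku_ku_k^\top$ with orthonormal $u_k$ and $g_1\ge\dots\ge g_p\ge g_{p+1}:=1$. Pass to a subsequence on which $u_k\to\bar u_k$. Let $U_k=\operatorname{span}(\bar u_1,\dots,\bar u_k)$ and $J_i=\{k:L_iU_k\ne L_iU_{k-1}\}$, with $U_0=\{0\}$.

The vectors $L_i\bar u_k$ with $k\in J_i$ form a basis of $\mathbb R^{p_i}$, and $L_i\Gamma L_i^\top\succeq\sum_{k\in J_i}g_k(L_iu_k)(L_iu_k)^\top$. So for some $\kappa>0$ we eventually have $\det(L_i\Gamma L_i^\top)\ge\kappa\prod_{k\in J_i}g_k$ for all $i$. Since $|J_i\cap\{1,\dots,k\}|=\dim L_iU_k$, summation by parts gives

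$$
f(\Gamma)\ge n\log\kappa+\sum_{k=1}^p\Big(\sum_i\dim L_iU_k-rk\Big)\log\frac{g_k}{g_{k+1}}\ge n\log\kappa+(\rho-r)\log g_1\longrightarrow\infty .
$$

Thus $f$ attains its minimum at some $\Gamma$. Set $D_i=(L_i\Gamma L_i^\top)^{-1}$. The derivative of $f$ at $\Gamma$ is nonnegative in every positive semidefinite direction, which means that $\sum_jL_j^\top D_jL_j\succeq r\Gamma^{-1}$. Finally, $\Gamma^{1/2}L_i^\top D_iL_i\Gamma^{1/2}$ is an orthogonal projector, so $L_i^\top D_iL_i\preceq\Gamma^{-1}$. ∎
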